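# A Short Proof of Convergence for the Modified Newton's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hendrata and Subramanian showed that a modified Newton's algorithm with Armijo line search converges globally, and eventually quadratically. Their theorem concerns a strictly convex $C^2$ function whose Hessian is positive definite at the minimizer and Lipschitz on the initial level set. The Hessian is perturbed by a Lipschitz matrix that vanishes at the minimizer and is positive definite elsewhere. We give a short, self-contained proof in which one line search estimate yields both unit stepsizes and global convergence. The level set must lie inside the domain. This is implicit in the original theorem, and an example shows that it cannot be omitted.

**AMS Subject Classification:** 90C25, 90C53, 65K05

**Key Words:** Newton's method, Armijo line search, quadratic convergence

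## 1. Introduction

Let $D\subset\mathbb R^n$ be open and convex, and consider the problem of minimizing a strictly convex $C^2$ function $f:D\to\mathbb R$ with minimizer $x^*$. Hendrata and Subramanian [3] study the algorithm

$$x_{i+1}=x_i+\lambda_ip_i,\qquad p_i=-A(x_i)^{-1}\nabla f(x_i),\qquad A(x)=\nabla^2f(x)+E(x). \tag{1.1}$$

Here $E(x)$ is positive definite for $x\ne x^*$ and $E(x^*)=0$, the model case being $E(x)=\|\nabla f(x)\|I$. The stepsize $\lambda_i$ is the first of $1,\frac12,\frac14,\dots$ to pass the Armijo test [1] at $x=x_i$, $p=p_i$:

$$x+\lambda p\in D\quad\text{and}\quad f(x)-f(x+\lambda p)\ge\delta\lambda\big(-\nabla f(x)^Tp\big), \tag{1.2}$$

where $0<\delta<\frac12$. Their main result [3, Theorem 3.3], restated with its hypotheses as Theorem 3.1 below, is that $x_i\to x^*$, eventually quadratically.

The proof in [3] follows the usual route (compare Nocedal and Wright [6, Chapter 3]). It combines a global convergence theorem for gradient related directions, a theorem of Dennis–Moré type on unit stepsizes, and a local convergence theorem. For $E=0$ and strongly convex $f$, Boyd and Vandenberghe [2, Section 9.5.3] argue directly, with one line search estimate for large gradients, a second for small gradients, and a recursion that keeps the gradient small. Polyak [7], [8] treats $E=\|\nabla f\|I$. In [8], with a different stepsize rule, he finds a ball of quadratic convergence and bounds the decrease of $f$ outside it. All of these arguments analyze the line search in two regimes, far from $x^*$ and near it.

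In this paper we analyze it once, without reference to $x^*$. Every trial step shorter than a fixed length passes the test (Theorem 2.1). The steps actually taken tend to zero, so backtracking must cease. Thus unit stepsizes are obtained *before* convergence, and convergence then follows at once from (1.1). The proof needs no angle condition, no lower bound on the stepsizes of first order type, no Dennis–Moré condition and no ball of attraction. It uses only Taylor's theorem, compactness and elementary convexity.

The ingredients have precedents. The closest we know is in Royer and Wright [9, Lemmas 3 and 4]. For a Lipschitz Hessian and a cubic decrease test, they show that backtracking along a Newton or regularized Newton direction produces a long step, and hence a fixed decrease of $f$. Theorem 2.1 is a version of this observation for the test (1.2) and a continuous Hessian. A similar mechanism appears for self-concordant functions [2, Section 9.6.4], and comparing Hessians in the matrix order is the basis of Karimireddy, Stich and Jaggi [4]. Regularization by the gradient norm was also studied by Li, Fukushima, Qi and Yamashita [5]. The identity giving the quadratic rate is classical; see, for instance, [8, Theorem 7.1]. Our contribution is the arrangement of these ideas into a proof of the whole theorem with a single line search estimate.

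Norms are Euclidean for vectors and the induced norm for matrices. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. As in [3], we abbreviate $f(x_i)$, $f(x^*)$, $A(x_i)$ to $f_i$, $f_*$, $A_i$, and so on, and $F\in\mathrm{Lip}_B(S)$ means $\|F(x)-F(y)\|\le B\|x-y\|$ for all $x,y\in S$.

## 2. Short Steps and the Armijo Line Search

In this section we prove the only fact about the line search that we need.

**Theorem 2.1.** *Let $f$ be twice continuously differentiable on an open set $D\subset\mathbb R^n$, let $S\subset D$ be compact, and let $0<\delta<\frac12$ and $m>0$. For each $x\in S$ let $A(x)$ be a symmetric matrix with*

$$A(x)\succeq mI,\qquad A(x)\succeq\nabla^2f(x).$$

*Then there exists $r>0$ such that (1.2) holds whenever $x\in S$, $p=-A(x)^{-1}\nabla f(x)$, $0<\lambda\le1$ and $\|\lambda p\|\le r$.*

*Proof.* The Hessian is uniformly continuous on a compact neighborhood of $S$ in $D$. Hence there is $r>0$ such that $x\in S$ and $\|z-x\|\le r$ imply $z\in D$ and

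$$\nabla^2f(z)\preceq\nabla^2f(x)+(1-2\delta)mI\preceq2(1-\delta)A(x).$$

Let $q=-\nabla f(x)^Tp=p^TA(x)p\ge0$. If $\|\lambda p\|\le r$, Taylor's theorem gives $z\in[x,x+\lambda p]$ with

$$f(x)-f(x+\lambda p)=\lambda q-\tfrac12\lambda^2p^T\nabla^2f(z)p\ \ge\ \lambda q-(1-\delta)\lambda^2q\ \ge\ \delta\lambda q,$$

since $\lambda\le1$. □

## 3. Convergence of the Modified Newton's Algorithm

We can now prove the theorem of Hendrata and Subramanian. Their statement assumes that the Hessian is Lipschitz on the level set $S$, which presupposes $S\subset D$, and their proof takes $S$ to be compact. We write the inclusion out and return to it in Section 4. Their statement also lists constants $\bar\lambda,\bar\lambda_i$, which do not enter its algorithm and are omitted here.

**Theorem 3.1.** *Let $D\subset\mathbb R^n$ be open and convex. Let $f$ be strictly convex and twice continuously differentiable on $D$, and continuous on $\overline D$. Let $x_0\in D$ and $S=\{x\in\overline D: f(x)\le f(x_0)\}$. Suppose that:*

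1. *$S\subset D$ and $\nabla^2f\in\mathrm{Lip}_\gamma(S)$.*
2. *$f$ has a minimizer $x^*\in D$, and $\nabla^2f_*$ is positive definite.*
3. *$E\in\mathrm{Lip}_\mu(S)$ is symmetric, positive definite for $x\ne x^*$, and $E(x^*)=0$.*
4. *$0<\delta<\frac12$, and $\{x_i\}$ is generated by (1.1) and (1.2), stopping if $\nabla f_i=0$.*

*Then the algorithm is well defined. Either it stops at $x^*$, or $x_i\to x^*$ and there exist $i_0$ and $C$ such that*

$$\lambda_i=1\quad\text{and}\quad\|x_{i+1}-x^*\|\le C\|x_i-x^*\|^2\qquad\text{for all } i\ge i_0.$$

*Proof.* By strict convexity, $x^*$ is the only stationary point of $f$. The set $S$ is closed and convex, and it is also bounded. Indeed, take a closed ball in $D$ with center $x^*$ and radius $\rho$, and let $c>0$ be the minimum of $f-f_*$ on its boundary. Outside this ball, convexity gives $f(x)-f_*\ge c\|x-x^*\|/\rho$.

On $S$, both $\nabla^2f$ and $E$ are positive semidefinite, and at each point at least one is positive definite. By compactness and continuity, $A$ is bounded on $S$ and $A\succeq mI$ for some $m>0$. Let $r$ be given by Theorem 2.1. Then every line search terminates, and the iterates remain in $S$. If the algorithm stops, it does so at $x^*$, so assume that it does not.

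Let $s_i=\lambda_ip_i$. By (1.2) and $\lambda_i\le1$,

$$f_i-f_{i+1}\ge\delta\lambda_i\,p_i^TA_ip_i\ge\delta m\|s_i\|^2.$$

Since $\{f_i\}$ decreases and is bounded below, $s_i\to0$. If $\lambda_i<1$, the trial step $2s_i$ was rejected, so $\|2s_i\|>r$ by Theorem 2.1. Hence there is $i_0$ such that $\lambda_i=1$ for all $i\ge i_0$.

For these $i$ we have $\nabla f_i=-A_is_i$, so $\nabla f_i\to0$. Every limit point of $\{x_i\}$ in the compact set $S$ is therefore stationary, and so $x_i\to x^*$.

Finally, let $e_i=x_i-x^*$. Since $\nabla f_*=0$, for $i\ge i_0$ we have

$$A_ie_{i+1}=A_ie_i-\nabla f_i=E_ie_i+\int_0^1\big(\nabla^2f_i-\nabla^2f(x^*+te_i)\big)e_i\,dt.$$

The segment $[x^*,x_i]$ lies in $S$, and $\|E_i\|=\|E_i-E_*\|\le\mu\|e_i\|$. Thus

$$m\|e_{i+1}\|\le\|A_ie_{i+1}\|\le\big(\mu+\tfrac12\gamma\big)\|e_i\|^2,$$

which is the assertion with $C=(\mu+\gamma/2)/m$. □

## 4. The Level Set and the Boundary of the Domain

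The inclusion $S\subset D$ is automatic when $D=\mathbb R^n$. For other domains, one might read the level set in [3] as

$$S'=\{x\in D: f(x)\le f(x_0)\}$$

and impose the hypotheses on $S'$ alone, allowing it to reach $\partial D$. The algorithm is still well defined, because $D$ is open and each $p_i$ is a descent direction. We show that the conclusion can then fail, and determine exactly when it holds.

### 4.1. An Example

Write $x=(u,v)$ and let

$$D=\{v<1\},\qquad f(x)=\tfrac12\|x\|^2,\qquad E(x)=\|x\|\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad x_0=(10,0).$$

All hypotheses of Theorem 3.1 other than $S\subset D$ hold, with $x^*=0$. The direction $-A(x)^{-1}\nabla f(x)$ is a positive multiple of $(-a,b)$, where

$$a=\big(1+\|x\|^{-1}\big)u-v,\qquad b=u-\big(2+\|x\|^{-1}\big)v.$$

If $u\ge7$ and $0\le v<1$, then $b\ge u-3>0$ and $a\le\frac87u\le2(u-3)\le2b$. A step from such a point therefore decreases neither $v$ nor $u+2v$. By induction, $0\le v_i<1$ and $u_i+2v_i\ge10$ for all $i$. Hence $u_i>8$, and $x_i\not\to x^*$.

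### 4.2. The Exact Condition

With the hypotheses imposed on $S'$, the conclusion of Theorem 3.1 holds if and only if $\{x_i\}$ has no limit point on $\partial D$.

Necessity is clear. For sufficiency, note that $S'$ is convex, and bounded by the argument in Section 3. If no limit point lies on $\partial D$, the closure $K$ of $\{x^*,x_0,x_1,\dots\}$ is a compact subset of $S'$. The proof of Theorem 3.1 then applies with $m$, $r$ and the bound on $A$ taken on $K$, the segments $[x^*,x_i]$ lying in $S'$.
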